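# Learning conservation laws from polylogarithmically many quantum experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known algorithms for discovering the extensive conserved quantities of an unknown $N$-qubit dynamics use it $\mathrm{poly}(N)$ times. We show that feedback can reduce this cost exponentially. A random initial state carries an excess of order $\sqrt N$ of each extensive charge, and our algorithm amplifies this excess without knowing the charge. For thermalizing dynamics with a bounded number of charges, it learns all of them to constant relative error from $\widetilde{\mathcal O}(\log^2N)$ shots, using product states and single-qubit measurements. For bounded-degree Hamiltonians and unital Lindbladians observed only at arbitrarily late times, we prove a polylogarithmic bound with no thermalization hypothesis. In particular, every anisotropic two-body Hamiltonian on a triangle-free expander can be learned up to scale from $\mathrm{polylog}(N)$ uses of its infinite-time average. Without adaptivity, $\Omega(N/\log N)$ uses are needed to learn a single charge, even with entangled inputs and measurements.

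## I. Introduction

Conserved quantities determine what a many-body system remembers at late times. Finding them from data is a way to detect symmetry and integrability [1, 2]. Because energy is conserved, it is also a way to learn a Hamiltonian when short-time measurements are unavailable [3, 4].

Zhan, Elben, Huang and Tong [1] gave a rigorous algorithm for conserved sums of local observables. It estimates a data matrix by classical shadows [5] and extracts its approximate null space. With $\widetilde{\mathcal O}(N^3)$ samples, or $\widetilde{\mathcal O}(N^2)$ at finite correlation length, it bounds the number of conservation laws from above. A polynomial cost may seem unavoidable. An extensive charge has order $N$ unknown coefficients, and after a random product state has thermalized, each local observable retains a signal of order only $N^{-1/2}$.

In this work we show that polylogarithmically many shots can suffice. Consider a device that scrambles a string $x\in\{\pm1\}^N$ completely, except that it conserves $s\cdot x$ for unknown signs $s$. If $s\cdot x=mN$, output bit $i$ has mean $ms_i$. Run the device three times on $x$ and take the bitwise majority. The new string has expected charge density $(3m-m^3)/2$. This suggests that $\mathcal O(\log N)$ repetitions turn the initial fluctuation $m\sim N^{-1/2}$ into a macroscopic polarization along $s$.

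A general dynamics has noncommuting terms and several charges. It also relaxes incompletely and responds nonlinearly, and any of these effects can exceed the initial signal by a power of $N$. We therefore use an update that preserves the expectation of every charge exactly, whatever else the dynamics does. This gives four results.

1. For any channel, discovering conservation laws reduces to testing polylogarithmically many adaptively chosen candidates per law (Theorem 1).
2. For thermalizing dynamics in any geometry, $\widetilde{\mathcal O}(\log^2N)$ shots recover the number of conservation laws and their span (Theorem 2).
3. For every bounded-degree Hamiltonian or unital Lindbladian, $\mathrm{polylog}(N)$ uses of the late-time dynamics produce observables that are approximately conserved as operators (Theorem 3). On expanders this identifies anisotropic Hamiltonians (Corollary 5).
4. Non-adaptive protocols need $\Omega(N/\log N)$ uses, and all protocols need $\Omega(\log N)$ (Theorem 4).

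The closest work after Ref. [1] is that of Cedillo Vayson de Pradenne, Cotler and Huang [4]. They learn generic local Hamiltonians from $\mathrm{poly}(N)$ uses of $e^{-iHt}$ at a single long time. Their result covers lattices and inverse-polynomial errors. Corollary 5 uses exponentially fewer queries at constant relative error, but it needs an expanding graph and a time that is redrawn in each use. Polylogarithmic dependence on $N$ was known given short-time evolution or Gibbs states [6], control fields during the evolution [7], or metastable states supplied by a thermal bath [8]. We use none of these. Symmetry groups can be learned by hidden-subgroup methods [9], and exponential advantages of adaptivity are known for other quantum estimation tasks [10].

Several of our ingredients have precedents. The amplification resembles algorithmic cooling [11] and the noisy power method [12]. Our search loop uses multiplicative weights [13] with rescaling, as in Sherman's flow algorithm [14], and our exchange step adapts barycentric spanners [15]. The late-time test uses the Petz heat bath [16], a free-energy argument of the kind used for metastable states [17], and the stationarity equations of Ref. [18]. Deriving a commutator gap from local rigidity and a Poincaré inequality follows Ref. [4]. The lower bound is in the spirit of query bounds for principal component analysis [19].

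## II. Algorithm Description

Let $P_1,\dots,P_M$ be distinct non-identity Pauli strings of weight at most $k$. Each qubit lies in the support of at least one and at most $d$ of them, so $M=\Theta(N)$. This includes the geometrically local basis of Ref. [1]. Constants $C$ and those in $\mathcal O(\cdot)$ depend only on $k$ and $d$ unless stated otherwise. With $\delta$ the failure probability, $\widetilde{\mathcal O}(f)$ means $f\,\mathrm{polylog}(f/\delta)$. We take $\epsilon,\gamma\in(0,1]$.

For $c\in\mathbb R^M$ write $O_c=\sum_ac_aP_a$. A *unit vector* has $\ell_1$ norm one, and $\|A\|_{\mathrm P}$ is the $\ell_1$ norm of the Pauli coefficients of $A$. The norm $\|c\|_1$ equals the operator norm $\|O_c\|$ up to a constant factor (Appendix B). Two subspaces are *$\epsilon$-close* if every unit vector of each is within $\ell_1$ distance $\epsilon$ of the other.

The dynamics is an unknown channel $\mathcal E$. Its conservation laws form the space

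$$V=\{c:\ O_c\text{ commutes with every Kraus operator of }\mathcal E\},\qquad r=\dim V.$$

For $c\in V$, both $O_c$ and $O_c^2$ are fixed by $\mathcal E^\dagger$. For unital channels, which include closed systems and dephasing, $c\in V$ is equivalent to $\mathcal E^\dagger(O_c)=O_c$ (Appendix B).

**Testing a candidate.** A *test* assigns to each unit vector $p$ an experiment whose outcome $z\in[-1,1]^M$ satisfies

$$\mathbb E[c\cdot z]=0,\qquad \mathbb E[(c\cdot z)^2]\le\|c\|_2^2\qquad\text{for all }c\in V. \tag{1}$$

We define $\mathrm{score}(p)=\mathbb E[p\cdot z]$. In our tests, $z_a$ is a rescaled single-shot estimate of the decrease of $\langle P_a\rangle$ under $\mathcal E$. The score measures how much of $O_p$ is lost from an initial state tailored to $p$.

**Learning conservation laws.** To search inside a subspace $W\subseteq\mathbb R^M$, let $\Lambda=\ln(2M)$ and

$$\psi(y)=\ln\sum_a2\cosh y_a,\qquad \Phi(v)=\min_{y\in v+W^\perp}\psi(y).$$

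Let $q(v)$ be the gradient of $\psi$ at the minimizer. By optimality it lies in $W$. A *trial* starts from $v=\Lambda g$, with $g\in\{\pm1\}^M$ uniformly random, and repeats the following.

1. If $\Phi(v)<2\Lambda$, replace $v$ by $2v$. Give up once the accumulated factor exceeds $16\sqrt M$.
2. Otherwise, run a batch of experiments for $p=q(v)/\|q(v)\|_1$, with mean outcome $\bar z$. If $p\cdot\bar z\le\gamma/2$, return $p$. If not, replace $v$ by $v-\gamma\bar z/4$.

Step 2 shrinks $v$ but leaves $c\cdot v$ unchanged on average for every conserved $c$. Step 1 doubles $c\cdot v$. Since $\Phi(v)$ stays bounded, this cannot continue for long when $W$ contains a conservation law, and some candidate must pass.

To obtain up to $R\le M$ independent laws, we repeat the search in subspaces of codimension less than $R$ (Appendix A). The main classical work per batch is a smooth convex minimization in fewer than $R$ variables, which we treat as solved exactly.

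**The product-state test.** There is a constant $\beta_0>0$ such that, whenever $\|u\|_\infty\le\beta_0$, an explicit mixture $\rho_u$ of product states has $\mathrm{tr}(P_a\rho_u)=u_a$ (Appendix B). Given parameters $\beta\le\beta_0$ and $\mu\ge1$, we take

$$u_a=\beta\,\mathrm{clip}\big(Mp_a/(2\mu)\big), \tag{2}$$

where clip truncates to $[-1,1]$. We prepare $\rho_u$, apply $\mathcal E$ and record one classical shadow.

**The pumping test.** Here we alternate $\mathcal E$ with a weak heat bath that pushes the system toward a Gibbs state of the candidate $O_p$. We record the loss of $O_p$ in the last use of $\mathcal E$. The bath is a constant-depth circuit of few-qubit operations, and nothing is applied during the unknown evolution. The details are in Appendix D.

## III. Rigorous Guarantees

Our first theorem places no condition on the dynamics.

**Theorem 1.** *Fix any channel and any test. With $\widetilde{\mathcal O}(R\gamma^{-4}\log^2N)$ experiments, the algorithm outputs unit vectors $p_1,\dots,p_m$, $m\le R$, such that with probability at least $1-\delta$,*

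$$m\ge\min(r,R),\qquad \mathrm{score}(p_j)\le\gamma\ \text{ for all }j.$$

*The outputs are well conditioned: for every $\alpha\in\mathbb R^m$,*

$$\|\alpha\|_1\le2m^2\Big\|\sum_j\alpha_jp_j\Big\|_1. \tag{3}$$

*Suppose also that $r\le R$, and that every unit vector with score at most $\gamma$ is within distance $\epsilon/(4R^2)$ of $V$. Then $m=r$, and the span of the outputs is $\epsilon$-close to $V$.*

Thus an output with $m<R$ always certifies $r\le m$, which is the type of counting guarantee given in Ref. [1]. For two-sided recovery we must show that a small score implies conservation. We do so in two settings.

Let $\Pi$ be the orthogonal projector onto $V$. To first order in $u$, the generalized Gibbs ensemble with the same charges as $\rho_u$ has expectation values $\Pi u$. We call $\mathcal E$ *$(\beta,\eta,\mu)$-thermalizing* if $|\Pi_{ab}|\le\mu/M$ for all $a,b$, which says that the charges are extensive, and

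$$\max_a\big|\mathrm{tr}[P_a\mathcal E(\rho_u)]-(\Pi u)_a\big|\le\eta\beta\qquad\text{whenever }\|u\|_\infty\le\beta. \tag{4}$$

The error in (4) may be adversarial and need not decrease with $N$.

**Theorem 2.** *Let $\mathcal E$ be $(\beta,\eta,\mu)$-thermalizing, with $r\le R$ and $\eta\le\epsilon^2/(256\mu R^4)$. With probability at least $1-\delta$, the algorithm with the product-state test finds $r$ and a subspace $\epsilon$-close to $V$. It uses $\mathcal E$*

$$\widetilde{\mathcal O}\big(\mathrm{poly}(R,\mu,\beta^{-1},\epsilon^{-1})\log^2N\big)$$

*times.*

Thermalization is hard to prove for a given local Hamiltonian, and the next theorem does without it. Let $\mathcal L=\sum_a\mathcal L_a$, where $\mathcal L_a$ is an unknown Lindblad generator on the support of $P_a$, with $\mathcal L_a(I)=0$ and $\|\mathcal L_a\|_\diamond\le2$. This includes $\mathcal L=-i[H,\cdot\,]$ for every $H=O_h$ with $\|h\|_\infty\le1$. Each use evolves the system for a fresh random time, which is not revealed:

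$$\mathcal E=\frac1T\int_{t_0}^{t_0+T}e^{t\mathcal L}\,\mathrm dt. \tag{5}$$

The delay $t_0\ge0$ is arbitrary, and the limit $T\to\infty$ is allowed. For this channel $V=\{c:\mathcal L(O_c)=0\}$.

**Theorem 3.** *Let $T\ge C\epsilon^{-3}$. With $\widetilde{\mathcal O}(R\,\epsilon^{-28}\log^9N)$ uses of the channel (5), and with probability at least $1-\delta$, the algorithm with the pumping test outputs $m\ge\min(r,R)$ unit vectors that satisfy (3) and*

$$\|\mathcal L(O_{p_j})\|_{\mathrm P}\le\epsilon.$$

*Suppose also that $r\le R$, and that $\|\mathcal L(O_p)\|_{\mathrm P}\ge\Delta\min_{c\in V}\|p-c\|_1$ for all $p$, where $0<\Delta\le1$. Then the same procedure, with $\Delta\epsilon/(4R^2)$ in place of $\epsilon$, finds $r$ and a subspace $\epsilon$-close to $V$.*

For a Hamiltonian the conclusion is $\|[H,O_{p_j}]\|\le\epsilon$, which holds for all initial states. Ref. [1] shows that certifying such a bound for a general black box takes exponentially many queries. Locality of $H$ is what makes it possible here, although the evolution may last long enough to erase every light cone. We have not optimized the exponents.

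Finally, the improvement depends on adaptivity. Take $P_a=Z_a$. For $s\in\{\pm1\}^N$, let $\mathcal E_s$ measure $\sum_is_iZ_i$ and output the maximally mixed state of the observed eigenspace. This channel is unital and has $V=\mathbb Rs$. It is thermalizing with $\eta=0$ and $\mu=1$, so Theorem 2 applies.

**Theorem 4.** *Consider a protocol that makes $n_j$ parallel uses of $\mathcal E_s$ in round $j$, with arbitrary quantum memory and processing between rounds. Suppose that for every $s$, with probability at least $2/3$, it outputs a unit vector within distance $1/5$ of $V$. Then*

$$\prod_j(1+4n_j)\ge\frac{N}{12\ln(2N+2)}.$$

*There is also a family of unital channels with $V=\mathbb Rs$ for which the same task takes $\Omega(N/\log N)$ uses, whatever the number of rounds.*

One round therefore needs $\Omega(N/\log N)$ uses. Since $\mathcal E_s^2=\mathcal E_s$, this covers data-matrix protocols that sample several evolution times. Any protocol needs $\Omega(\log N)$ uses, and a polylogarithmic one needs $\Omega(\log N/\log\log N)$ rounds. The last statement shows that polylogarithmic recovery is impossible without some structure, such as thermalization or locality.

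## IV. Applications

### A. Identifying a Hamiltonian from its late-time dynamics

Let $G$ be a known, connected, triangle-free graph of bounded degree on $N\ge3$ vertices. Its edge expansion is $\phi=\min_{0<|S|\le N/2}|\partial S|/|S|$. The $P_a$ are all one-qubit Pauli operators and all two-qubit Pauli operators on edges. Consider

$$H=O_h=\sum_{\{i,j\}\in G}\boldsymbol\sigma_i^\top J_{ij}\boldsymbol\sigma_j+\sum_ib_i\cdot\boldsymbol\sigma_i,\qquad\|h\|_\infty\le1.$$

We call $H$ *anisotropic* if the three singular values of every $J_{ij}$ are at least $\zeta$ and differ pairwise by at least $\zeta$, for a constant $\zeta>0$. This includes XYZ models with bond-dependent couplings, unknown local frames and arbitrary fields. Constants may now depend on $\zeta$.

Appendix E shows that $V=\mathbb Rh$ and that the gap in Theorem 3 is at least $\phi/C$. Taking $R=1$ gives the following.

**Corollary 5.** *For every anisotropic $H$, every $t_0\ge0$ and every $T\ge C(\phi\epsilon)^{-3}$, we can find $p$ with*

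$$\min_\pm\big\|\,p\pm h/\|h\|_1\big\|_1\le\epsilon$$

*from $\widetilde{\mathcal O}((\phi\epsilon)^{-28}\log^9N)$ uses of the channel (5), with probability at least $1-\delta$.*

On an expander this cost is polylogarithmic. No assumption on the eigenstates of $H$ is made. The scale and sign of $H$ cannot be recovered at $T=\infty$, since they do not affect the channel.

### B. Identifying a thermalizing Hamiltonian on a lattice

On a lattice $\phi$ decays as the inverse linear size, so we use Theorem 2. Let $H=O_h$ have a nondegenerate spectrum, with $\|h\|_\infty\le1$ and $\|h\|_2^2\ge M/\mu$. Assume the eigenstate thermalization hypothesis [20] in the form

$$\big|\langle n|P_a|n\rangle-h_aE_n/\|h\|_2^2\big|\le C(E_n/N)^2+o(1),$$

uniformly in $a$ and in the eigenstate $|n\rangle$ of energy $E_n$.

In the state $\rho_u$ we have $\langle H\rangle=h\cdot u$ and $\langle H^2\rangle=\mathcal O(\beta^2N^2+N)$. Under the infinite-time average, $\langle P_a\rangle$ therefore becomes $h_a(h\cdot u)/\|h\|_2^2+\mathcal O(\beta^2)+o(1)$. Taking $u=\beta\,\mathrm{sign}(c)$ shows that no nonzero $c\perp h$ is conserved. So (4) holds with $\eta=\mathcal O(\beta)$ for large $N$. At fixed $\mu$ and $\epsilon$, Theorem 2 learns $H$ up to scale from $\widetilde{\mathcal O}(\log^2N)$ snapshots of the equilibrated system.

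## V. Conclusion and Outlook

Feeding measurement results back into the initial state reduces the cost of learning extensive conservation laws from polynomial to polylogarithmic, and no non-adaptive protocol can do the same.

Our guarantees concern exact operator conservation laws and relative $\ell_1$ error. They do not cover the state-dependent laws of Ref. [1], or uncalibrated noise that destroys the initial $\sqrt N$ signal. It remains open whether lattice Hamiltonians can be identified at polylogarithmic cost without assuming thermalization. It is also open whether the optimal dependence in Theorem 2 is $\log N$ or $\log^2N$.

## References

1. Y. Zhan, A. Elben, H.-Y. Huang and Y. Tong, Learning conservation laws in unknown quantum dynamics, PRX Quantum **5**, 010350 (2024).
2. O. Shtanko et al., Uncovering local integrability in quantum many-body dynamics, arXiv:2307.07552.
3. Z. Li, L. Zou and T. H. Hsieh, Hamiltonian tomography via quantum quench, Phys. Rev. Lett. **124**, 160502 (2020).
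4. C. Cedillo Vayson de Pradenne, J. Cotler and H.-Y. Huang, Learning Hamiltonians at long times, arXiv:2606.05690.
5. H.-Y. Huang, R. Kueng and J. Preskill, Nat. Phys. **16**, 1050 (2020).
6. J. Haah, R. Kothari and E. Tang, Nat. Phys. **20**, 1027 (2024).
7. M. Shin, J. Lee, I. Marvian and Y. Tong, Emergent prethermal symmetries for scalable Hamiltonian learning, arXiv:2609.27181.
8. B. Wang, Q. Ye and C.-F. Chen, Efficient learning of quantum interactions from thermal metastable states, arXiv:2610.01538.
9. I. Holt and S. Subramanian, arXiv:2609.38085; A. Epperly, G. Lee and S. Surti, arXiv:2612.00431.
10. S. Chen, W. Gong and Z. Zhang, arXiv:2412.19022; A. Goldar, Z. Qin, Z. Zhu, Z.-X. Gong and M. B. Wakin, arXiv:2610.38922.
11. L. J. Schulman and U. Vazirani, Molecular scale heat engines and scalable quantum computation, STOC (1999).
12. M. Hardt and E. Price, The noisy power method, NeurIPS (2014).
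13. S. Arora, E. Hazan and S. Kale, Theory Comput. **8**, 121 (2012).
14. J. Sherman, Nearly maximum flows in nearly linear time, FOCS (2013).
15. B. Awerbuch and R. Kleinberg, J. Comput. Syst. Sci. **74**, 97 (2008).
16. D. Petz, Commun. Math. Phys. **105**, 123 (1986); M. J. Kastoryano and F. G. S. L. Brandão, Commun. Math. Phys. **344**, 915 (2016).
17. K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D. X. Wu, Locally stationary distributions, FOCS (2024); T. Bergamaschi, C.-F. Chen and U. Vazirani, A structural theory of quantum metastability (2025).
18. E. Bairey, I. Arad and N. H. Lindner, Phys. Rev. Lett. **122**, 020504 (2019).
19. M. Simchowitz, A. El Alaoui and B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, STOC (2018).
20. J. M. Deutsch, Phys. Rev. A **43**, 2046 (1991); M. Srednicki, Phys. Rev. E **50**, 888 (1994).

---

# Supplemental Material

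Appendix A proves Theorem 1. Appendix B constructs experiments that satisfy (1). Appendices C and D prove Theorems 2 and 3. Appendix E establishes the gap used in Corollary 5, and Appendix F proves Theorem 4.

Two qubits are adjacent if some $P_a$ acts on both. Distances, diameters and balls $B_\ell(x)$ refer to this graph, which has bounded degree. $S$ is the von Neumann entropy in nats, and $\|\cdot\|_{\mathrm{tr}}$ is the trace norm.

## Appendix A: From testing to learning

### 1. Finding one candidate

**Lemma 6.** *With $\widetilde{\mathcal O}(\gamma^{-4}\log^2N)$ experiments we can either return a unit vector $p\in W$ or report failure. With probability at least $1-\delta$, a returned vector has score at most $\gamma$, and failure is reported only if $V\cap W=\{0\}$.*

*Proof.* Let $y$ be the minimizer defining $\Phi(v)$, and let $q=q(v)$. We use four facts.

- (a) For $c\in W$, $|c\cdot v|=|c\cdot y|\le\|c\|_1\Phi(v)$, because $\|y\|_\infty\le\psi(y)$.
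- (b) $\Phi(2v)\le\psi(2y)\le2\Phi(v)$.
- (c) If $\Phi(v)\ge2\Lambda$, then $\|q\|_1\ge1/2$. Indeed, convexity gives $\Lambda=\psi(0)\ge\psi(y)-q\cdot y\ge(1-\|q\|_1)\Phi(v)$.
- (d) If $\|z\|_\infty\le1$, then $\Phi(v-tz)\le\Phi(v)-t\,q\cdot z+t^2/2$. Indeed, the second derivative of $\psi$ along $z$ is the variance of a random variable with values $\pm z_a$.

Initially $\Phi(v)\le2\Lambda$. At an update in step 2, (c) gives $q\cdot\bar z>\gamma/4$, so by (d) $\Phi$ falls by at least $\gamma^2/32$. Together with (b), this shows that $\Phi(v)\le4\Lambda$ throughout. Before each doubling there are at most $64\Lambda/\gamma^2+1\le66\Lambda/\gamma^2$ new batches. A trial gives up after $J=\mathcal O(\log M)$ doublings, where $2^J>16\sqrt M$.

Suppose $c\in V\cap W$ has $\|c\|_2=1$, and let each batch contain $n\ge2048$ experiments. Let $j(t)$ be the number of doublings before batch $t$, and define

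$$\xi=\frac\gamma4\sum_t2^{-j(t)}\,c\cdot\bar z_t,$$

where the sum runs over all batches of the trial. Whether batch $t$ is run, and the value of $j(t)$, are decided before its outcomes are seen. By (1), $\xi$ is a sum of martingale differences, and

$$\mathbb E\,\xi^2\le\frac{\gamma^2}{16n}\cdot\frac{66\Lambda}{\gamma^2}\sum_{j\ge0}4^{-j}=\frac{11\Lambda}{2n}.$$

Hence $\Pr[|\xi|>\Lambda/4]\le88/(n\Lambda)\le1/16$. Since $\mathbb E(c\cdot g)^2=1$ and $\mathbb E(c\cdot g)^4\le3$, the Paley–Zygmund inequality gives $\Pr[|c\cdot g|\ge1/2]\ge3/16$. So with probability at least $1/8$ we have $|\Lambda\,c\cdot g-\xi|\ge\Lambda/4$.

On this event the trial cannot give up. If it did, every batch would have been used in an update, and the final $v$ would satisfy

$$|c\cdot v|=2^J|\Lambda\,c\cdot g-\xi|>4\Lambda\sqrt M,$$

contradicting (a).

Run up to $\lceil8\ln(2/\delta)\rceil$ independent trials, and report failure if all give up. When $V\cap W\neq\{0\}$, this has probability at most $\delta/2$. The total number of batches is at most $n_b=\mathcal O(\gamma^{-2}\log^2M\log(2/\delta))$. By Hoeffding's inequality, a batch accepts a vector of score greater than $\gamma$ with probability at most $e^{-n\gamma^2/8}$. Taking $n=\max(2048,\lceil8\gamma^{-2}\ln(2n_b/\delta)\rceil)$ completes the proof. ∎

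### 2. Proof of Theorem 1

We maintain unit vectors $p_1,\dots,p_m$, vectors $s_1,\dots,s_m\in[-1,1]^M$, and the matrix $A_{ij}=s_i\cdot p_j$. Call the family *stable* if every entry of $A^{-1}$ has absolute value at most 2. We start from the empty family, which is stable, and use two moves.

*Extension.* If the family is stable and $m<R$, apply Lemma 6 to $W=\{s_1,\dots,s_m\}^\perp$. Append the result $p$ and the vector $\mathrm{sign}(p)$. The new last column of $A$ is a standard basis vector, so $|\det A|$ is unchanged.

*Exchange.* If $|(A^{-1})_{ji}|>2$, apply Lemma 6 to $W=\{s_l:l\ne i\}^\perp$. Replace $p_j$ by the result $p$, and $s_i$ by $\mathrm{sign}(p)$. Column $j$ becomes the $i$th standard basis vector. Up to sign, the new determinant is the $(i,j)$ minor of the old matrix. By Cramer's rule, $|\det A|$ more than doubles.

Thus $|\det A|\ge1$ always, while Hadamard's inequality gives $|\det A|\le R^{R/2}$. There are at most $R+\frac R2\log_2R+1$ calls to Lemma 6, and we divide $\delta$ among them.

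We stop at a stable family of size $R$ or at the first reported failure, and output the last stable family. Suppose it has size $m<R$. The failed call then used a subspace of codimension at most $m$ that meets $V$ trivially, so $r\le m$.

For $x=\sum_j\alpha_jp_j$ we have $\alpha_j=\sum_i(A^{-1})_{ji}\,s_i\cdot x$. Stability gives $|\alpha_j|\le2m\|x\|_1$, which proves (3).

For the last claim, choose $c_j\in V$ with $\|p_j-c_j\|_1\le\epsilon/(4R^2)$, and put $c=\sum_j\alpha_jc_j$. By (3), $\|x-c\|_1\le\frac\epsilon2\|x\|_1$. Hence $\|c\|_1\ge\|x\|_1/2$, so the $c_j$ are linearly independent and $m\le r$. Therefore $m=r$ and the $c_j$ span $V$. Finally, $\|x-c\|_1\le\epsilon\min(\|x\|_1,\|c\|_1)$, so the two spaces are $\epsilon$-close. ∎

## Appendix B: Single-shot estimates

We first verify the description of $V$ for unital channels. If $O$ is Hermitian and $\mathcal E^\dagger(O)=O$, the Kraus operators $A_i$ satisfy

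$$\sum_i[O,A_i]^\dagger[O,A_i]=\mathcal E^\dagger(O^2)-O^2.$$

When $\mathcal E$ is unital the right side has trace zero, so every commutator vanishes.

A classical shadow [5] measures each qubit in a uniformly random Pauli basis. If the bases match $P_a$, let $\hat y_a$ be $3^{|\mathrm{supp}P_a|}$ times the product of the outcomes on its support. Otherwise let $\hat y_a=0$. Then $|\hat y_a|\le3^k$ and $\mathbb E\hat y_a=\langle P_a\rangle$. For disjoint supports, $\mathbb E\hat y_a\hat y_b=\langle P_aP_b\rangle$.

Each support meets $\mathcal O(1)$ others. So for a shadow of $\mathcal E(\rho)$, any $c\in V$ and any real $t$,

$$\mathbb E[c\cdot\hat y]=\mathrm{tr}(O_c\rho),\qquad\mathbb E(c\cdot\hat y-t)^2\le\mathrm{tr}[(O_c-t)^2\rho]+C\|c\|_2^2. \tag{B1}$$

Here we used the conservation of both $O_c$ and $O_c^2$.

### 1. Product inputs

Mark each term independently with probability $1/2$. Retain a marked term if no other marked term has support within distance 1 of its own. Term $a$ is retained with a known probability $\pi_a$, which is at least a constant $\beta_0>0$.

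On each retained support prepare the state proportional to $I+(u_a/\pi_a)P_a$. This is a mixture of products of Pauli eigenstates. Leave all other qubits maximally mixed. The average state is $\rho_u$.

No $P_b$ meets two retained supports, so $\mathrm{tr}(P_b\rho_u)=u_b$. Taking $u=\beta_0\,\mathrm{sign}(c)$ shows that $\beta_0\|c\|_1\le\|O_c\|\le\|c\|_1$.

Observables farther apart than a constant are uncorrelated in $\rho_u$, so $O_c$ has variance at most $C\|c\|_2^2$. By (B1) with $t=c\cdot u$, the outcome $z=(u-\hat y)/C_0$ satisfies (1) for a large enough constant $C_0$.

### 2. Arbitrary inputs

In a general state, an extensive charge can fluctuate by order $N$. We cancel this fluctuation by measuring the same copy before and after the evolution.

Fix $0<w<1$. For $a=1,\dots,M$ in order, perform the measurement with outcomes $o_a=\pm1$ and Kraus operators $\sqrt{(I+o_awP_a)/2}$. Ordering the terms in groups of disjoint supports makes this a constant-depth operation. Let $\mathcal M$ be the channel obtained by ignoring the outcomes. It is unital.

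Put $\kappa=\sqrt{1-w^2}$. Let $n_a$ count the terms that anticommute with $P_a$, and let $n_a^>$ count those among them with index greater than $a$. Define $\hat x_a=\kappa^{n_a^>}o_a/w$. Then apply $\mathcal E$ and record a shadow $\hat y$.

**Lemma 7.** *For a large enough constant $C_0$ and every input $\rho$, the outcome $z=w(\hat x-\hat y)/C_0$ lies in $[-1,1]^M$ and satisfies (1). Moreover,*

$$\mathbb E[p\cdot z]=\frac w{C_0}\mathrm{tr}\big[O_p(\mathcal M\rho-\mathcal E\mathcal M\rho)\big],\qquad\|\mathcal M^\dagger(O_p)-O_p\|\le Cw^2\|p\|_1.$$

*Proof.* Let $A_o$ be the Kraus operator of the full outcome string, and write $\langle\!\langle X\rangle\!\rangle=\sum_oA_o^\dagger X(o)A_o$. We evaluate such sums backward, one measurement at a time.

Summing over $o_b$ without a weight fixes a Pauli string that commutes with $P_b$, and multiplies an anticommuting string by $\kappa$. Summing with weight $o_b$ multiplies a commuting string by $wP_b$. It follows that

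$$\langle\!\langle\hat x_a\rangle\!\rangle=\langle\!\langle P_a\rangle\!\rangle=\mathcal M^\dagger(P_a)=\kappa^{n_a}P_a.$$

This proves both displayed claims and the mean condition in (1).

Suppose no term meets the supports of both $P_a$ and $P_b$. The same rules show that $\langle\!\langle\hat x_a\hat x_b\rangle\!\rangle$, $\langle\!\langle\hat x_aP_b\rangle\!\rangle$, $\langle\!\langle P_a\hat x_b\rangle\!\rangle$ and $\langle\!\langle P_aP_b\rangle\!\rangle$ all equal $\kappa^{n_a+n_b}P_aP_b$. Hence

$$\langle\!\langle(\hat x_a-P_a)(\hat x_b-P_b)\rangle\!\rangle=0.$$

For each $a$ there are $\mathcal O(1)$ remaining indices $b$, and for these the norm of this expression is at most $4/w^2$. Therefore $\|\langle\!\langle(c\cdot\hat x-O_c)^2\rangle\!\rangle\|\le C\|c\|_2^2/w^2$. Now apply (B1) to the state conditioned on $o$, with $t=c\cdot\hat x$, and average over $o$. ∎

## Appendix C: Thermalizing dynamics

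We prove Theorem 2. Let $p$ be a unit vector, $p^\perp=p-\Pi p$, and $\theta=2\mu/M$. Then $\|\Pi p\|_\infty\le\theta/2$. For $u$ as in (2), condition (4) gives

$$C_0\,\mathrm{score}(p)\ge p\cdot(u-\Pi u)-\eta\beta=u\cdot p^\perp-\eta\beta.$$

Since $\Pi p\cdot p^\perp=0$,

$$u\cdot p^\perp=\beta\sum_a\Big[\mathrm{clip}\Big(\frac{p_a}\theta\Big)-\frac{(\Pi p)_a}\theta\Big]p_a^\perp\ \ge\ \beta\sum_a|p_a^\perp|\min\Big(\frac{|p_a^\perp|}\theta,\frac12\Big).$$

Put $\epsilon_0=\epsilon/(4R^2)$, and suppose $\|p^\perp\|_1\ge\epsilon_0$. The entries with $|p_a^\perp|\ge\epsilon_0/(2M)$ have total weight at least $\epsilon_0/2$. Hence $u\cdot p^\perp\ge\beta\epsilon_0^2/(8\mu)$.

By hypothesis $\eta\le\epsilon_0^2/(16\mu)$, so $\mathrm{score}(p)\ge\beta\epsilon_0^2/(16\mu C_0)$. Theorem 1 with $\gamma=\beta\epsilon_0^2/(32\mu C_0)$ gives the result. ∎

## Appendix D: Local dynamics at late times

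We first identify $V$ for the channel (5). Unital channels are contractions in the Hilbert–Schmidt norm, so $\mathcal E$ and $\mathcal E^\dagger$ have the same fixed points. If $\mathcal L(O)=0$, then $\mathcal E(O)=O$. Conversely, if $\mathcal E(O)=O$, strict convexity of the norm forces $e^{t\mathcal L}O=O$ throughout the time window, and differentiating gives $\mathcal L(O)=0$. For $T=\infty$ the converse follows from $\mathcal L\mathcal E=0$.

Integrating the derivative in (5) also gives, for every Pauli string $B$ and every state $\rho$,

$$\big|\mathrm{tr}[\mathcal L^\dagger(B)\,\mathcal E(\rho)]\big|\le2/T. \tag{D1}$$

The proof of Theorem 3 rests on a free-energy balance. The channel $\mathcal E$ cannot lower the entropy. If it also removes little of $O_p$, then the state must come close to equilibrium with the heat bath, and so look locally like a Gibbs state of $O_p$. Equation (D1) then forces $\mathcal L(O_p)$ to be small. Because the entries of $p$ can differ widely in size, we use $\mathcal O(\log N)$ temperatures, and apply the bath only where the temperature is locally high.

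### 1. The heat bath

Fix a unit vector $p$ and a small $\beta>0$. Let $\nu_x$ be the sum of $|p_a|$ over the terms that meet $B_1(x)$. Then $\nu_x\le1$ and $\sum_x\nu_x\le C$.

The *scales* are $\lambda=2^{-j}$ for $0\le j\le J$, where now $J=\lceil\log_2M\rceil$. At scale $\lambda$ define

$$K=\frac\beta\lambda O_p,\qquad f(\rho)=\mathrm{tr}(K\rho)+S(\rho),\qquad\beta_x=\frac{\beta\nu_x}\lambda.$$

A qubit $x$ is *active* if $\nu_x\le\lambda$, so that $\beta_x\le\beta$.

Let $K_x$ be the sum of the terms of $K$ that act on $x$, and let $\mathcal D_x$ completely depolarize $x$. For active $x$ define

$$\mathcal R_x(\rho)=G_x\mathcal D_x(\rho)G_x^\dagger,\qquad G_x=e^{K_x/2}\big(\mathcal D_xe^{K_x}\big)^{-1/2}.$$

Since $\mathcal D_x(G_x^\dagger G_x)=I$, this is a channel on $B_1(x)$, and it fixes $e^{K_x}$. Since $\mathcal D_xK_x=0$ and $\|K_x\|_{\mathrm P}\le\beta_x$, we have $G_x=I+K_x/2+\mathcal O(\beta_x^2)$. Thus, in operator norm,

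$$\mathcal R_x^\dagger(X)=\mathcal D_x(X)+\tfrac12\mathcal D_x(\{K_x,X\})+\mathcal O(\beta_x^2\|X\|). \tag{D2}$$

Color the qubits with $\chi=\mathcal O(1)$ colors so that distinct qubits of one color are at distance at least 6. The *pump* $\mathcal P$ picks a uniformly random color. At each active qubit $x$ of that color, it independently applies $\mathcal R_x$ with probability $1/2$.

Let $e_x(\sigma)$ be the maximum of $|\mathrm{tr}[P(\sigma-\mathcal R_x\sigma)]|$ over Pauli strings $P$ supported in $B_4(x)$.

**Lemma 8.** *For every state $\sigma$,*

$$f(\mathcal P\sigma)-f(\sigma)\ge\frac1\chi\sum_{x\ \mathrm{active}}\Big(\frac{e_x(\sigma)^2}8-C\beta_x^3\Big).$$

*Proof.* By data processing for the relative entropy to $e^{K_x}$, the channel $\mathcal R_x$ does not decrease $\mathrm{tr}(K_x\rho)+S(\rho)$.

Consider a term $P_a$ that does not act on $x$. If it misses $B_1(x)$, it is fixed by $\mathcal R_x^\dagger$. Otherwise $\mathcal D_x\{K_x,P_a\}=\{\mathcal D_xK_x,P_a\}=0$, so by (D2) it changes by $\mathcal O(\beta_x^2)$. These terms have total weight at most $\beta_x$ in $K$. Hence $f(\mathcal R_x\rho)\ge f(\rho)-C\beta_x^3$.

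Pinsker's inequality, applied to $\rho$ and $\rho'$ relative to their mean, gives

$$S\Big(\frac{\rho+\rho'}2\Big)\ge\frac{S(\rho)+S(\rho')}2+\frac18\|\rho-\rho'\|_{\mathrm{tr}}^2.$$

So applying $\mathcal R_x$ with probability $1/2$ raises $f$ by at least $e_x(\rho)^2/8-C\beta_x^3$.

Apply this to the qubits of one color in turn. The maps at the other qubits of that color act outside $B_4(x)$, so they do not change $e_x$. Finally, average over colors using the concavity of $f$. ∎

### 2. Local stationarity

Let $\mathcal B$ be the set of non-identity Pauli strings whose support has diameter at most 2. Each $\mathcal L_a$ annihilates the identity and has traceless output. We can therefore write $\mathcal L(O_p)=\sum_{B\in\mathcal B}\ell_BB$.

**Lemma 9.** *Let $\sigma$ be an output state of $\mathcal E$, and let $B\in\mathcal B$. Suppose that all qubits within distance 2 of the support of $B$ are active at scale $\lambda$. Let $e_B$ be the maximum of $e_y(\sigma)$ over these qubits. Then*

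$$|\ell_B|\le\frac{C\lambda}\beta\Big(\frac1T+e_B+\beta^2\Big).$$

*Proof.* Expectations are taken in $\sigma$. Let $P'$ be a non-identity string of diameter at most 4, supported within distance 2 of $B$. Choose $y$ in its support. Then $\mathcal D_yP'=0$, and (D2) gives

$$|\langle P'\rangle|\le e_B+C\beta. \tag{D3}$$

Next let $P$ be a non-identity string of diameter at most 3, supported within distance 1 of $B$. Choose $x$ in its support, and put $K_P=2^{-N}\mathrm{tr}(KP)$. The operator $\frac12\mathcal D_x\{K_x,P\}$ equals $K_PI$ plus a combination of strings covered by (D3), with total weight at most $\beta$. So (D2) gives

$$|\langle P\rangle-K_P|\le e_B+\beta(e_B+C\beta)+C\beta^2\le C(e_B+\beta^2). \tag{D4}$$

The operator $\mathcal L^\dagger(B)$ is traceless because $\mathcal L(I)=0$. It is a combination of strings covered by (D4), with total weight $\mathcal O(1)$. Therefore $\langle\mathcal L^\dagger(B)\rangle$ differs by at most $C(e_B+\beta^2)$ from

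$$2^{-N}\mathrm{tr}[\mathcal L^\dagger(B)K]=\frac\beta\lambda\,\ell_B.$$

Combining this with (D1) proves the lemma. ∎

### 3. The test and the proof of Theorem 3

Set $w^2=\beta^2/(J+1)$ and $n=\lceil w^{-2}\rceil$. At each scale define

$$\rho_0=I/2^N,\qquad\sigma_t=\mathcal E\mathcal M\rho_t,\qquad\rho_{t+1}=\mathcal P\sigma_t.$$

One experiment of the pumping test picks a scale and an index $t\in\{0,\dots,n-1\}$ uniformly at random. It prepares $\rho_t$ and performs the experiment of Lemma 7 on it. This uses $\mathcal E$ at most $n$ times.

Let $D_{\lambda,t}=\mathrm{tr}[O_p(\mathcal M\rho_t-\sigma_t)]$, and let $D$ be its average over $\lambda$ and $t$. By Lemma 7, $\mathrm{score}(p)=wD/C_0$. We take $\gamma=w^3/C_0$ and suppose that $\mathrm{score}(p)\le\gamma$, which means $D\le w^2$.

The channels $\mathcal M$ and $\mathcal E$ are unital and so do not decrease entropy. With Lemma 7 this gives

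$$f(\sigma_t)\ge f(\rho_t)-\frac\beta\lambda\,(Cw^2+D_{\lambda,t}).$$

Also $f(\rho_n)-f(\rho_0)\le\|K\|\le\beta/\lambda$. Apply Lemma 8 and sum over $t$. Writing $\mathbb E_t$ for the average over $t$, we obtain

$$\frac1{8\chi}\,\mathbb E_t\sum_{x\ \mathrm{active}}e_x(\sigma_t)^2\le\frac\beta\lambda\Big(\frac1n+Cw^2+\mathbb E_tD_{\lambda,t}\Big)+C\sum_{x\ \mathrm{active}}\beta_x^3.$$

Multiply by $\lambda$ and sum over scales. Only the average $D$ enters, so the signs of the individual $D_{\lambda,t}$ do not matter. The result is

$$\Gamma:=\sum_\lambda\lambda\,\mathbb E_t\sum_{x\ \mathrm{active}}e_x(\sigma_t)^2\le C\beta(J+1)w^2+C\beta^3\sum_x\sum_{\lambda\ge\nu_x}\frac{\nu_x^3}{\lambda^2}\le C\beta^3. \tag{D5}$$

In the last step, the inner geometric sum is at most $4\nu_x/3$.

For $B\in\mathcal B$, let $\lambda_B$ be the smallest scale at which Lemma 9 applies. It exists because every qubit is active at $\lambda=1$. It satisfies $\lambda_B\le2\max_y\nu_y+1/M$, where $y$ ranges over the qubits within distance 2 of $B$. Each qubit is this close to $\mathcal O(1)$ strings of $\mathcal B$. Consequently,

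$$\sum_B\lambda_B\le C,\qquad\sum_B\lambda_B\,\mathbb E_te_B^2\le C\,\Gamma,$$

where $e_B$ is evaluated in $\sigma_t$ at scale $\lambda_B$.

Average Lemma 9 over $t$ and sum over $B$. The Cauchy–Schwarz inequality and (D5) give

$$\|\mathcal L(O_p)\|_{\mathrm P}\le\frac C\beta\Big(\frac1T+\sqrt\Gamma+\beta^2\Big)\le C\Big(\frac1{\beta T}+\sqrt\beta\Big).$$

Choose $\beta$ to be a small constant times $\epsilon^2$. The right side is then at most $\epsilon$ once $T$ exceeds a large constant times $\epsilon^{-3}$.

Finally apply Theorem 1. Since $w^{-2}=\mathcal O(\epsilon^{-4}\log N)$, the number of uses of $\mathcal E$ is

$$n\cdot\widetilde{\mathcal O}(Rw^{-12}\log^2N)=\widetilde{\mathcal O}(R\,\epsilon^{-28}\log^9N).$$

Under the gap assumption, $\|\mathcal L(O_p)\|_{\mathrm P}\le\Delta\epsilon/(4R^2)$ places $p$ within $\epsilon/(4R^2)$ of $V$. The last part of Theorem 1 then applies. ∎

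## Appendix E: The gap of anisotropic Hamiltonians

**Lemma 10.** *For anisotropic $H=O_h$ and every $p$,*

$$\min_{\alpha\in\mathbb R}\|p-\alpha h\|_1\le\frac C\phi\,\|[H,O_p]\|_{\mathrm P},$$

*where $C$ depends only on $\zeta$ and the maximum degree.*

*Proof.* Put $\omega=\|[H,O_p]\|_{\mathrm P}$. Let $Q_{ij}$ be the coupling matrices of $O_p$, with the conventions $Q_{ji}=Q_{ij}^\top$ and $J_{ji}=J_{ij}^\top$. For an edge $e=\{i,j\}$ define $\alpha_e=\frac13\mathrm{tr}(Q_{ji}J_{ji}^{-1})$. This does not depend on the orientation of $e$.

*Adjacent edges.* Consider a path $i,j,l$ with edges $e$ and $e'$. Since $G$ has no triangles, the strings of $[H,O_p]$ with support $\{i,j,l\}$ come only from these two edges. Let $\omega_{ijl}$ be their total weight.

Put $A=Q_{ji}J_{ji}^{-1}$ and $A'=Q_{jl}J_{jl}^{-1}$. Let $x$ be column $a$ of $J_{ji}$, and let $y$ be column $b$ of $J_{jl}$. The operator that multiplies $\sigma_i^a\sigma_l^b$ in these strings is

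$$2i\,\big(x\times A'y-Ax\times y\big)\cdot\boldsymbol\sigma_j.$$

The coupling matrices have inverses of norm at most $1/\zeta$. So the bilinear map $(x,y)\mapsto x\times A'y-Ax\times y$ on $\mathbb R^3\times\mathbb R^3$ has norm at most $C\omega_{ijl}$.

This map vanishes only when $A$ and $A'$ are the same multiple of the identity. Indeed, taking the inner product with $x$ gives $x\times Ax=0$ for all $x$, so $A$ is scalar. Likewise $A'$ is scalar, and the two scalars must then agree. A fixed linear map on a finite-dimensional space is bounded below modulo its kernel. Applying this to the dependence on $(A,A')$ gives

$$\|Q_{ji}-\alpha_eJ_{ji}\|+|\alpha_e-\alpha_{e'}|\le C\omega_{ijl}. \tag{E1}$$

*Expansion.* Every edge lies in such a path. Assign to each vertex $i$ the value $f_i=\alpha_e$ of one incident edge. By (E1), $\sum_{\{i,j\}\in G}|f_i-f_j|\le C\omega$. Let $\alpha$ be a median of the $f_i$. Integrating the definition of $\phi$ over the level sets of $f$ gives

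$$\sum_i|f_i-\alpha|\le\frac1\phi\sum_{\{i,j\}\in G}|f_i-f_j|\le\frac{C\omega}\phi.$$

With (E1) and $\phi=\mathcal O(1)$, the two-body part of $O_p-\alpha H$ has weight at most $C\omega/\phi$.

*Fields.* Let $O'=\sum_iq_i\cdot\boldsymbol\sigma_i$ be the one-body part of $O_p-\alpha H$. The previous step gives $\|[H,O']\|_{\mathrm P}\le C\omega/\phi$. On the edge $\{i,j\}$, the coupling matrix of $[O',H]$ is $2i(\Omega_iJ_{ij}+J_{ij}\Omega_j^\top)$, where $\Omega_ix=q_i\times x$.

Pass to orthonormal bases in which $J_{ij}=\mathrm{diag}(s_1,s_2,s_3)$. The matrices $\Omega_i$ and $\Omega_j$ remain antisymmetric. For $a\ne b$, the $(a,b)$ and $(b,a)$ entries of $\Omega_iJ_{ij}+J_{ij}\Omega_j^\top$ are

$$s_b\Omega_i^{ab}-s_a\Omega_j^{ab},\qquad-s_a\Omega_i^{ab}+s_b\Omega_j^{ab}.$$

This linear system has bounded coefficients, and its determinant has absolute value $|s_b^2-s_a^2|\ge2\zeta^2$. So $\|q_i\|_1$ is at most a constant times the weight of $[H,O']$ on any incident edge. Summing over vertices gives $\|O'\|_{\mathrm P}\le C\omega/\phi$. ∎

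## Appendix F: Query complexity lower bounds

We prove Theorem 4. Draw $s$ uniformly, and let $\mathcal I$ be the mutual information between $s$ and everything the learner holds. Initially $\mathcal I=0$.

For fixed $x\in\{\pm1\}^N$, the variable $s\cdot x/\sqrt N$ is sub-Gaussian with parameter 1, so $\mathbb E_s\exp[(s\cdot x)^2/(4N)]\le\sqrt2$. By the Donsker–Varadhan inequality and data processing, any string $x$ that the learner produces satisfies

$$\mathbb E(s\cdot x)^2/N\le4\,\mathcal I+2\ln2. \tag{F1}$$

A round of $n$ parallel uses can be implemented in three steps.

1. Measure the inputs in the computational basis, obtaining $x_1,\dots,x_n$.
2. Compute the charges $q_i=s\cdot x_i$.
3. Independently draw each output $y_i$ uniformly from $\{y:s\cdot y=q_i\}$.

We give the learner all of $x$, $q$ and $y$, which can only help. Step 1 does not increase $\mathcal I$. Step 2 adds classical registers with at most $N+1$ values each, so it increases $\mathcal I$ by at most $n\ln(N+1)$.

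In step 3, each $y_i$ has entropy at most $N\ln2$. Conditioned on $s$ and on everything else, its entropy is the expected logarithm of

$$\binom N{(N+q_i)/2}\ge\frac{2^Ne^{-q_i^2/N}}{N+1}.$$

So step 3 increases $\mathcal I$ by at most $\sum_i[\mathbb Eq_i^2/N+\ln(N+1)]$.

Put $a=\frac12\ln(2N+2)$. By (F1), the total increase in the round is at most $4n(\mathcal I+a)$. At the end of the protocol, therefore,

$$\mathcal I+a\le a\prod_j(1+4n_j).$$

Suppose the output $p$ is a unit vector with $\|p-\alpha s\|_1\le1/5$. Then $|\alpha|N\ge4/5$. Each position where $\mathrm{sign}(p)$ differs from $\mathrm{sign}(\alpha)s$ contributes at least $|\alpha|$ to the distance, with ties broken arbitrarily. There are at most $N/4$ such positions, so $|s\cdot\mathrm{sign}(p)|\ge N/2$. If this happens with probability at least $2/3$, then (F1) gives

$$N/6\le4\,\mathcal I+2\ln2\le4(\mathcal I+a). \tag{F2}$$

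This proves the first claim.

For the second claim, consider the channel that measures in the computational basis and obtains $x$. If $|s\cdot x|\le2\sqrt N$, it outputs a uniformly random string of the same charge. Otherwise it returns $x$. This channel is unital. A conserved $O_c$ must be constant on a sector of smallest absolute charge, which forces $c\propto s$. Hence $V=\mathbb Rs$.

In step 3, an output with $|q_i|>2\sqrt N$ now carries no new information, and any other output has $q_i^2/N\le4$. Each use therefore adds at most $4+2\ln(N+1)$ to $\mathcal I$. By (F2), $\Omega(N/\log N)$ uses are required. ∎
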